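# The now-or-never rule for reinsurance under fixed cost and bounded risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with exponential utility who must pay a fixed cost to start proportional reinsurance either signs at once or never signs. We ask which other insurers behave in this way. We use the diffusion risk model with a positive interest rate and allow every increasing utility with bounded absolute risk aversion. For any single choice of parameters under which the contract is worth signing in some state, we prove that there are none. If the utility is not exponential, then at every wealth level outside a discrete set, all deterministic signing dates are strictly suboptimal shortly before the contract ceases to be worthwhile. The proof rests on Picard's theorem. We then let risk aversion stay within $\varepsilon$ of a constant for which the retention is interior and the contract is worth signing. The largest loss caused by the now-or-never rule is asymptotic to $c\,\varepsilon^2$, with $c$ explicit. Finally, an example with zero interest shows that the characterization can fail in the Cramér–Lundberg model while holding in its diffusion approximation.

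***Keywords:*** Optimal Reinsurance; Fixed Cost; Optimal Stopping; Exponential Utility; Entire Functions.

***MSC Classification codes:*** 93E20, 91G05, 60G40, 91B16, 30D20.

## 1. Introduction

A reinsurance treaty lets an insurer pass part of her claims to another company in return for a premium. Arranging the treaty also has a cost, which is sunk once the contract is signed. The insurer therefore has a reason to delay: if her business develops well, she may never need to pay it.

Under several criteria the decision does depend on the surplus. Egami and Young (2009), who include an implementation delay, find that reinsurance is bought when the surplus lies in an interval. Li et al. (2015) obtain a surplus threshold when the ruin probability is minimized, and so do Federico et al. (2024) for capital injections. Exponential utility of terminal wealth gives a different answer. Brachetta and Ceci (2021) prove that there is a deadline, independent of wealth, before which the insurer signs immediately and after which she never signs. The largest cost that she accepts does not depend on wealth either. Wang et al. (2021) also obtain a deterministic date, again for exponential utility, in a related problem of business expansion.

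This article asks for the converse. *Given one market, one horizon and one fixed cost, for which utility functions is the now-or-never rule optimal, and how much does it lose for the others?* To our knowledge neither question has been studied.

The familiar characterizations of exponential utility do not settle the first question. Pratt (1964) requires the premium of *every* risk to be independent of wealth, whereas we observe a single contract. A single risk with a fixed law leads to a linear convolution equation, which is covered by theorems of Choquet–Deny type; see Lau and Rao (1982) and Kühn and Schilling (2021). Here the retention is adjusted dynamically, so the retained risk depends on the unknown utility and the equation is nonlinear.

We use the fact that each of the two alternatives becomes linear in its own coordinate. Without reinsurance, the value solves a heat equation in wealth. With reinsurance, and where the retention is interior, wealth solves a heat equation in the logarithm of marginal value. This second transformation comes from portfolio theory; see Musiela and Zariphopoulou (2010) and Källblad and Zariphopoulou (2017). A deadline independent of wealth then expresses $e^{-z}$ as a composition of two entire functions, and Picard's theorem leaves only the exponential utility.

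We obtain three results in the diffusion model, all for bounded absolute risk aversion.

First, suppose that risk aversion is uniformly large enough to keep the retention interior. If the maximum acceptable cost is constant on one wealth interval at one date, then the utility is exponential (Theorem 4.3).

Second, suppose that the interest rate is positive and the contract is worth signing in some state. Then the now-or-never rule is optimal in all states only for exponential utility. Any other insurer waits just before her deadline, at all wealth levels outside a discrete set (Theorem 5.2). Here we assume neither concavity nor an interior retention.

Third, near an exponential insurer who has an interior retention and does buy the contract, the worst loss from the rule is quadratic in the variation of risk aversion. We find the sharp constant (Theorem 6.1).

Section 2 sets up the problem and Section 3 studies reinsurance without a fixed cost. Section 4 contains the argument with entire functions, which Section 5 applies to the signing time. Section 6 computes the value of waiting. Section 7 gives the counterexample with jumps, and Section 8 a numerical illustration.

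## 2. Problem formulation

### 2.1. Model formulation

We keep the model of Brachetta and Ceci (2021). Let $T>0$ and let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Without reinsurance, wealth follows
$$dX_t=(RX_t+p)\,dt+\sigma\,dW_t .$$
At a stopping time $\tau<T$ the insurer may pay $K>0$. Afterwards
$$dX_t=(RX_t+p-q+qu_t)\,dt+\sigma u_t\,dW_t,$$
where the retention $u$ is predictable with values in $[0,1]$. The choice $\tau=T$ means that no contract is signed and no cost is paid. Here $\sigma>0$, $R\ge0$ is the interest rate, and $p$ and $q>0$ are the net profit rates of the insurer and the reinsurer.

We measure money at time $T$. Put
$$\rho(t)=e^{R(T-t)},\qquad k(t)=K\rho(t),\qquad \kappa=q/\sigma,\qquad Y_t=\rho(t)X_t+p\int_t^T\rho(s)\,ds .$$
Then $Y_T=X_T$, and $dY_t=\sigma\rho(t)\,dW_t$ before signing. Signing at $t$ lowers $Y$ by $k(t)$, and the subsequent increment is
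$$G^u_t=-\int_t^Tq\rho(s)(1-u_s)\,ds+\int_t^T\sigma\rho(s)u_s\,dW_s .$$
Each exponential moment of $G^u_t$ is bounded uniformly in $t$ and $u$. From now on "wealth" refers to this coordinate, and $Y$ denotes the process without reinsurance. The origin of time plays no role, so $t=0$ may be treated as an interior point.

### 2.2. The utility maximization problem

**Definition 2.1.** The class $\mathcal U$ consists of the functions $U\in C^1(\mathbb R)$ such that $U'>0$ and $\log U'$ is Lipschitz. Thus the absolute risk aversion $A_U=-U''/U'$ satisfies $|A_U|\le b$ a.e. for some $b>0$. We call $U$ *exponential* if $A_U$ is a positive constant.

For $U\in\mathcal U$,
$$e^{-b|\zeta|}\le \frac{U'(y+\zeta)}{U'(y)}\le e^{b|\zeta|},\qquad |U(y+\zeta)-U(y)|\le U'(y)\,|\zeta|\,e^{b|\zeta|}. \tag{2.1}$$
Some statements will also assume
$$\operatorname{ess\,inf}A_U>q/\sigma^2 . \tag{2.2}$$
For exponential utility this is the condition imposed by Brachetta and Ceci (2021).

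The values without reinsurance and with a contract in force are
$$g(t,y)=\mathbb E\,U(y+G^1_t),\qquad \bar V(t,y)=\sup_u\mathbb E\,U(y+G^u_t),$$
where $G_t^1$ corresponds to $u\equiv1$. The gain from signing immediately rather than never is
$$\Gamma(t,y)=\bar V(t,y-k(t))-g(t,y).$$

Let $V$ be the supremum of expected utility over all pairs $(\tau,u)$. The dynamic programming argument of Brachetta and Ceci (2021, Theorem 4.1), with nearly optimal retentions in place of optimal ones, reduces $V$ to a stopping problem. Since $g(s,Y_s)$ is a martingale, it reads
$$V(t,y)-g(t,y)=\sup_{t\le\tau\le T}\mathbb E_{t,y}\big[\Gamma(\tau,Y_\tau)\mathbf 1_{\{\tau<T\}}\big]=\sup_{t\le\tau\le T}\mathbb E_{t,y}\,\Gamma^+(\tau,Y_\tau). \tag{2.3}$$
For the last equality, note that $\Gamma(T,\cdot)<0$ and replace $\tau$ by $T$ on the event $\{\Gamma(\tau,Y_\tau)\le0\}$.

**Definition 2.2.** The *now-or-never rule* has value $V^0=g+\Gamma^+$. The contract is *worthwhile* if $\Gamma>0$ somewhere in $[0,T)\times\mathbb R$. In that case the *deadline* is
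$$t^*=\sup\{t:\Gamma(t,y)>0\text{ for some }y\}.$$

If the contract is not worthwhile, then $V=V^0=g$ and there is nothing to decide.

## 3. The pure reinsurance problem

Let $\mathcal L=\partial_t+\frac12\sigma^2\rho^2\partial_{yy}$. The rate at which reinsurance benefits an insurer with risk aversion $\alpha$ is
$$\varphi(t,\alpha)=\max_{u\in[0,1]}\Big\{\tfrac12\sigma^2\rho^2(1-u^2)\alpha-q\rho(1-u)\Big\}=\begin{cases}\dfrac{(\sigma^2\rho\alpha-q)^2}{2\sigma^2\alpha},&\sigma^2\rho\alpha>q,\\[2mm]0,&\text{otherwise.}\end{cases}$$
The maximizer is $q/(\sigma^2\rho\alpha)$ in the first case and $1$ in the second.

We use two standard facts about uniformly parabolic Bellman equations (Krylov, 1987, Chapters 5–6; Fleming and Soner, 2006, Chapter IV). Fix $u_0\in(0,1)$ and consider
$$w_t+\max_{u\in[u_0,1]}\big\{\tfrac12\sigma^2\rho^2u^2w_{yy}-q\rho(1-u)w_y\big\}=0. \tag{3.1}$$
For a terminal reward in $C^3_b$, the value function with retentions in $[u_0,1]$ is a classical solution. Moreover, for each $T'<T$ there are $\nu\in(0,1)$ and $C$, independent of the reward and of $y_0$, such that
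$$\|w\|_{C^{1+\nu/2,\,2+\nu}([0,T']\times[y_0-1,y_0+1])}\le C\sup_{[0,T]\times[y_0-2,y_0+2]}|w|. \tag{3.2}$$

**Lemma 3.1.** *Let $U\in\mathcal U$. Then $\bar V$ is continuous on $[0,T]\times\mathbb R$. For $t<T$ it is of class $C^{1,2}$, with $\bar V_y>0$. The function $A=-\bar V_{yy}/\bar V_y$ satisfies $A\le b$, is uniformly continuous on $[0,T']\times\mathbb R$ for every $T'<T$, and*
$$\mathcal L\bar V+\bar V_y\,\varphi(t,A)=0. \tag{3.3}$$

*Proof.* Take $u_0=\min\{1/2,\ q/(\sigma^2\rho(0)b)\}$ and let $w$ be the value for $U$ with retentions in $[u_0,1]$. Approximate $U$ locally uniformly by $C_b^3$ functions with a common exponential bound. The corresponding values converge locally uniformly to $w$. By (3.2), $w$ is a classical solution of (3.1) for $t<T$ and satisfies the same estimate.

By (2.1), $|w-U(y_0)|\le CU'(y_0)$ when $|y-y_0|\le2$. For $0<h<1$ we also have
$$w(t,y+h)-w(t,y)\ge hU'(y)e^{-b}\inf_u\mathbb E\,e^{-b|G_t^u|}\ge c\,h\,U'(y),$$
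with $c>0$. Apply (3.2) to $w-U(y_0)$ and divide by $U'(y_0)$. It follows that $w_{yy}/w_y$ is Hölder continuous on $[0,T']\times[y_0-1,y_0+1]$, uniformly in $y_0$.

Since $e^{by}U'(y)$ is nondecreasing, each map $y\mapsto\mathbb E\,U(y+G^u_t)$ is a convex function of $-e^{-by}$. So is their supremum, which gives $-w_{yy}/w_y\le b$. Hence the maximizer over $[0,1]$ of the expression in (3.1) is at least $u_0$, and $w$ solves (3.3).

By Itô's formula and (2.1), $w$ is therefore a supermartingale along the wealth process of any retention in $[0,1]$. Thus $\bar V\le w$. The opposite inequality is immediate. ∎

Since $k'=-Rk$, equation (3.3) gives
$$\mathcal L\Gamma(t,y)=-\bar V_y\,\big(\varphi(t,A)-Rk(t)\big), \tag{3.4}$$
with $\bar V_y$ and $A$ evaluated at $(t,y-k(t))$.

The retention is interior on the open set $\mathcal O=\{(t,y):t<T,\ \sigma^2\rho(t)A(t,y)>q\}$. There the equation can be linearized.

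**Lemma 3.2.** *Let $U\in\mathcal U$ and $t_0<T$.*

1. *If $(t_0,y_0)\in\mathcal O$, then $\bar V(t_0,\cdot)$ is real analytic near $y_0$.*
2. *If $\inf_y\sigma^2\rho(t_0)A(t_0,y)>q$, then $-\log\bar V_y(t_0,\cdot)$ is an increasing bijection of $\mathbb R$ whose inverse extends to an entire function.*

*Proof.* On $\mathcal O$, equation (3.3) reads $\bar V_t=\bar V_y\,\big(q\rho-\kappa^2/(2A)\big)$. Since $A>0$ there, the relation
$$\bar V_y(t,H(t,z))=e^{-z}$$
defines locally a continuous function $H$ with $H_z=1/A$. Put $D=\bar V(t,H)-e^{-z}H$, the local maximum over $y$ of $\bar V(t,y)-e^{-z}y$. By the envelope theorem, $D_t=\bar V_t(t,H)$ and $D_z=e^{-z}H$. Thus $D$ is $C^{1,2}$, $D_{zz}+D_z=e^{-z}/A$, and
$$D_t+\tfrac12\kappa^2(D_{zz}+D_z)=q\rho e^{-z}.$$
So $D+qe^{-z}\int_t^T\rho$ solves a backward heat equation with constant drift. It is therefore smooth, and real analytic in $z$. The same is true of $H=e^zD_z$. As $H_z>0$, the inverse of $H(t_0,\cdot)$ is real analytic, which proves part 1.

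Under the hypothesis of part 2, uniform continuity of $A$ gives $t_1>t_0$ with $[t_0,t_1]\times\mathbb R\subset\mathcal O$. On this strip $A$ lies between two positive constants. Hence $H$ is defined for all $z$, is uniformly Lipschitz in $z$, and each $H(t,\cdot)$ is an increasing bijection of $\mathbb R$. Differentiating the equation for $D$ gives
$$H_t+\tfrac12\kappa^2(H_{zz}-H_z)=-q\rho. \tag{3.5}$$
With $\delta=t_1-t_0$, the Feynman–Kac formula yields
$$H(t_0,z)=\mathbb E\,H\big(t_1,\,z-\tfrac12\kappa^2\delta+\kappa W_\delta\big)+q\int_{t_0}^{t_1}\rho .$$
The convolution of a Gaussian density with a function of at most exponential growth is entire. ∎

Under (2.2) the constraint $u\le1$ never binds, and the martingale method of Karatzas et al. (1987) applies. The resulting bounds on risk aversion are known in portfolio theory (Xia, 2011). We include the short proof for our setting.

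**Lemma 3.3.** *Let $U\in\mathcal U$ satisfy $q/\sigma^2<a\le A_U\le b$ a.e. Then $a\le A\le b$. For each $(t,y)$ with $t<T$ there is an optimal retention, and its increment $G^*$ satisfies $\bar V_y(t,y)=\mathbb E\,U'(y+G^*)$. Moreover, for $\eta\in[a,b]$,*
$$\Big|G^*-\frac{\kappa(W_T-W_t)+\kappa^2(T-t)}{\eta}+q\int_t^T\rho\Big|\le C\Big(\frac1a-\frac1b\Big)\big(1+|W_T-W_t|\big), \tag{3.6}$$
*where $C$ depends only on $\kappa$ and $T$.*

*Proof.* Let $I$ be the inverse of $-\log U'$, so that $1/b\le I'\le1/a$. The function
$$H(t,z)=\mathbb E\,I\big(z-\tfrac12\kappa^2(T-t)+\kappa W_{T-t}\big)+q\int_t^T\rho$$
solves (3.5), with $1/b\le H_z\le1/a$. Choose $z$ with $H(t,z)=y$ and set
$$Z_s=z+\kappa(W_s-W_t)+\tfrac12\kappa^2(s-t).$$
By Itô's formula, $H(s,Z_s)$ is the wealth under the retention $u_s^*=qH_z(s,Z_s)/(\sigma^2\rho(s))\in(0,1)$. Its increment is $G^*=I(Z_T)-H(t,z)$, and $U'(y+G^*)=e^{-Z_T}$.

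Girsanov's theorem gives $\mathbb E[e^{-Z_T}(y'+G_t^u)]=e^{-z}\big(y'-q\int_t^T\rho\big)$ for every $y'$ and $u$. By concavity,
$$\mathbb E\,U(y'+G^u_t)\le\mathbb E\,U(y+G^*)+e^{-z}(y'-y).$$
Thus $u^*$ is optimal and $\bar V_y(t,y)=e^{-z}=\mathbb E\,e^{-Z_T}$. In particular $A=1/H_z\in[a,b]$.

Finally, write $I(z)=z/\eta+I_1(z)$, where $I_1$ has Lipschitz constant at most $1/a-1/b$. Substituting this in the formula for $G^*$ gives (3.6). ∎

## 4. The maximum fixed cost

The next lemma is an elementary case of the classical factorization theory of the exponential function; see Gross (1972).

**Lemma 4.1.** *Let $F$ and $H$ be entire, with $H(\mathbb R)=\mathbb R$ and $F(H(z))=e^{-z}$ for all real $z$. Then $H$ is affine.*

*Proof.* The identity extends to $\mathbb C$, and $H(\bar z)=\overline{H(z)}$. A value omitted by $H$ cannot be real, so its conjugate would be a second omitted value. Picard's little theorem excludes this.

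Hence $H$ is onto, and $F$ has no zeros. Write $F=e^{-f}$ with $f$ entire. Then $f(H(z))-z$ takes values in $2\pi i\mathbb Z$, so it is constant. Therefore $H$ is injective, and an injective entire function is affine. ∎

**Proposition 4.2.** *Let $U\in\mathcal U$, $t_0<T$ and $c\in\mathbb R$. Suppose that $\inf_y\sigma^2\rho(t_0)A(t_0,y)>q$ and that*
$$\bar V(t_0,y-c)=g(t_0,y) \tag{4.1}$$
*on a set with a finite accumulation point. Then $U$ is exponential.*

*Proof.* The function $g(t_0,\cdot)$ is a Gaussian convolution of $U$, hence entire. By Lemma 3.2(1), (4.1) holds for every real $y$.

Let $H$ be the entire function of Lemma 3.2(2). Differentiating (4.1) gives
$$g_y\big(t_0,H(z)+c\big)=e^{-z},\qquad z\in\mathbb R .$$
By Lemma 4.1, $H$ is affine, and it is increasing. So $g_y(t_0,y)=Ce^{-\eta y}$ with $C,\eta>0$.

For a suitable $C'>0$, the function $f(\zeta)=U'(\zeta)-C'e^{-\eta\zeta}$ then satisfies $\mathbb E f(y+G^1_{t_0})=0$ for all $y$. If $s^2$ is the variance of $G^1_{t_0}$, this says that the two-sided Laplace transform of $f(\zeta)e^{-\zeta^2/(2s^2)}$ vanishes. Hence $f=0$. ∎

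Under (2.2), $\bar V(t,\cdot)$ is concave, strictly increasing and at least $g(t,\cdot)$. So there is a unique number $K^*(t,y)\ge0$ with
$$\bar V\big(t,\,y-\rho(t)K^*(t,y)\big)=g(t,y).$$
It is the largest cost at which the insurer accepts an offer that will not be repeated. For exponential utility, $K^*(0,y)$ is the threshold $K^*$ of Brachetta and Ceci (2021).

**Theorem 4.3.** *Let $U\in\mathcal U$ satisfy (2.2). If, for one date $t<T$, the function $K^*(t,\cdot)$ is constant on a set with a finite accumulation point, then $U$ is exponential.*

*Proof.* Lemma 3.3 and $\rho\ge1$ give the first hypothesis of Proposition 4.2. The second holds with $c$ equal to $\rho(t)$ times the constant value of $K^*$. ∎

**Remark 4.4.** An infinite set is not enough. If $A_U$ is periodic, translation by a period changes $U$ by an increasing affine map. Then $K^*(t,\cdot)$ is periodic, so it is constant on a lattice whose mesh may be as small as we like.

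## 5. The optimal stopping problem

We begin with $U(y)=-e^{-\eta y}$. The following lemma is the result of Brachetta and Ceci (2021), written so as to cover every $\eta>0$. Set
$$\gamma(t)=\int_t^T\varphi(s,\eta)\,ds-k(t),\qquad \beta(t)=-\gamma'(t)=\varphi(t,\eta)-Rk(t).$$

**Lemma 5.1.** *For this utility, $\Gamma=-g\,(1-e^{-\eta\gamma})$ and $V=V^0$. The contract is worthwhile exactly when $\gamma(0)>0$. In that case $\gamma$ has a unique zero $t_\eta\in(0,T)$, and $\beta>0$ on $[0,t_\eta]$.*

*Proof.* Translation invariance gives $A=\eta$. Then (3.3) gives $\bar V=g\exp\big(-\eta\int_t^T\varphi(s,\eta)\,ds\big)$, which is the formula for $\Gamma$.

The function $\beta/\rho$ is nonincreasing. So if $\beta(t)\le0$, then $\gamma$ is nondecreasing on $[t,T]$ and $\gamma(t)\le\gamma(T)=-K$. In other words, $\beta>0$ wherever $\gamma\ge0$. This proves the claims about $\gamma$ and shows that $\gamma^+$ is nonincreasing. Hence $\Gamma^+(s,Y_s)$ is a supermartingale, and (2.3) gives $V=V^0$. ∎

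We now show that no other utility in $\mathcal U$ behaves in this way. When $R>0$, condition (2.2) is not needed: the interest on the fixed cost forces the retention to be interior at the relevant points.

**Theorem 5.2.** *Let $U\in\mathcal U$, and assume either $R>0$ or (2.2). Suppose that the contract is worthwhile, and let $\mathcal Z=\{y:\Gamma(t^*,y)=0\}$.*

1. *If $U$ is exponential, then $\mathcal Z=\mathbb R$ and $V=V^0$ everywhere.*
2. *Otherwise $\mathcal Z$ has no finite accumulation point. For each compact $J\subset\mathbb R\setminus\mathcal Z$ there is $\delta>0$ such that, from every state in $(t^*-\delta,t^*)\times J$, every deterministic $\tau$ is strictly suboptimal. In particular $V>V^0$ there.*

*Proof.* Part 1 is Lemma 5.1, so assume that $U$ is not exponential. By continuity, $t^*>0$ and
$$\Gamma\le0\quad\text{on }[t^*,T]\times\mathbb R . \tag{5.1}$$

*Step 1: $\mathcal Z$ has no finite accumulation point.* If $t^*=T$, then $\mathcal Z$ is empty. If $t^*<T$ and (2.2) holds, we apply Theorem 4.3. It remains to treat $t^*<T$ and $R>0$.

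Let $y\in\mathcal Z$. By (5.1), $\Gamma_t(t^*,y)\le0$ and $\Gamma_{yy}(t^*,y)\le0$. Then (3.4) gives
$$\varphi\big(t^*,A(t^*,y-k(t^*))\big)\ge Rk(t^*)>0 .$$
The function $\varphi(t^*,\cdot)$ is continuous and vanishes on $(-\infty,\,q/(\sigma^2\rho(t^*))]$. Hence there is a constant $a_*$, independent of $y$, such that
$$A(t^*,y-k(t^*))\ge a_*>\frac{q}{\sigma^2\rho(t^*)}\qquad\text{for all }y\in\mathcal Z . \tag{5.2}$$

By Lemma 3.2(1), $\Gamma(t^*,\cdot)$ is real analytic near each point of the closed set $\mathcal Z$. It therefore vanishes near each accumulation point of $\mathcal Z$. The set of accumulation points is thus both open and closed. If it were nonempty, we would have $\mathcal Z=\mathbb R$. Then (5.2) and Proposition 4.2, with $c=k(t^*)$, would make $U$ exponential.

*Step 2: deterministic dates are suboptimal.* Choose $\delta\in(0,t^*)$ and an open set $J'\supset J$ such that $\Gamma<0$ on $[t^*-\delta,t^*]\times J'$. Fix $(t,y)\in(t^*-\delta,t^*)\times J$.

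By the definition of $t^*$, there is $s_0\in(t,t^*)$ such that $\Gamma(s_0,\cdot)>0$ on an interval. Since $Y_{s_0}$ has a positive density,
$$V(t,y)-g(t,y)\ge\mathbb E_{t,y}\Gamma^+(s_0,Y_{s_0})>0 .$$
The date $s=t$ and the dates $s\in[t^*,T]$ give a nonpositive gain in (2.3), so they are not optimal. For $s\in(t,t^*)$, the event $\{Y_s\in J'\}$ has positive probability, and therefore
$$\mathbb E_{t,y}\Gamma(s,Y_s)<\mathbb E_{t,y}\Gamma^+(s,Y_s)\le V(t,y)-g(t,y).\qquad∎$$

The two cases are far apart. At the deadline, an exponential insurer is indifferent at every wealth level. Any other insurer covered by the theorem is indifferent at only finitely many levels in each bounded interval. Changing an exponential utility within $\mathcal U$ on one short interval, however remote, moves the insurer from the first case to the second, as long as the contract remains worthwhile.

The conclusion concerns dates near the deadline. An insurer who starts much earlier may still sign at once.

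## 6. The value of waiting

We next measure what the now-or-never rule loses when preferences are nearly exponential. Fix $\eta>q/\sigma^2$ with $\gamma(0)>0$. This is the case $K<K^*$ of Brachetta and Ceci (2021). For small $\varepsilon>0$ let
$$\mathcal U_\varepsilon=\{U\in\mathcal U:\ |A_U-\eta|\le\varepsilon\text{ a.e.}\}.$$
We normalize $U(+\infty)=0$, so that $g\le V^0\le V\le\bar V<0$.

The *value of waiting* $\ell_U(t,y)\ge0$ is the extra wealth that compensates the insurer for following the rule:
$$V^0\big(t,y+\ell_U(t,y)\big)=V(t,y).$$
Let $L(\varepsilon)$ be its supremum over $U\in\mathcal U_\varepsilon$ and $(t,y)\in[0,T]\times\mathbb R$. With $N$ the standard normal distribution function, put
$$s_1=\sigma\Big(\int_{t_\eta}^T\rho^2\Big)^{1/2},\qquad s_2=\frac{\kappa}{\eta}\sqrt{T-t_\eta},\qquad d=4N\Big(\frac{\eta(s_1-s_2)}2\Big)-2 .$$
Since $\eta>q/\sigma^2$, we have $s_2<s_1$ and $d>0$.

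**Theorem 6.1.** *Let $R\ge0$, $\eta>q/\sigma^2$ and $\gamma(0)>0$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{L(\varepsilon)}{\varepsilon^2}=\frac{\sigma^2\rho(t_\eta)^2\,d^{\,2}}{2e\,\eta^2\,\beta(t_\eta)} .$$

We need two lemmas. The increments of the exponential insurer who never signs, and of the one who signs at $t$, are
$$G_1=G^1_t,\qquad G_2=\frac{\kappa(W_T-W_t)+\kappa^2(T-t)}{\eta}-q\int_t^T\rho-k(t).$$
A direct computation gives $\mathbb Ee^{-\eta G_2}/\mathbb Ee^{-\eta G_1}=e^{-\eta\gamma(t)}$. Define the probability densities
$$f_i(t,\zeta)=\frac{\eta e^{-\eta\zeta}\,\mathbb P(G_i\le\zeta)}{\mathbb E\,e^{-\eta G_i}},\qquad i=1,2 .$$
They depend continuously on $t$ in $L^1(\mathbb R)$.

**Lemma 6.2.** *We have $\int|f_2-f_1|(t_\eta,\zeta)\,d\zeta=d$.*

*Proof.* At $t_\eta$ the two denominators agree. So $G_1$ and $G_2$ are Gaussian, with standard deviations $s_1$ and $s_2$ and means $0$ and $-\eta(s_1^2-s_2^2)/2$. Their distribution functions cross exactly once, at the point $\zeta_0$ whose standard score under both laws is $\xi=-\eta(s_1+s_2)/2$. By Fubini's theorem,
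$$\int_{-\infty}^{\zeta_0}f_i(t_\eta,\zeta)\,d\zeta=N(\xi+\eta s_i)-\frac{e^{-\eta\zeta_0}N(\xi)}{\mathbb E\,e^{-\eta G_i}} .$$
The last term does not depend on $i$. The $L^1$ distance is therefore $2[N(\xi+\eta s_1)-N(\xi+\eta s_2)]=d$. ∎

**Lemma 6.3.** *Write $A_U=\eta+\varepsilon\psi$ with $|\psi|\le1$, and put $\chi=\Gamma/(-g)$ and $m=\mathcal L\Gamma/(-g)$. Uniformly in $U\in\mathcal U_\varepsilon$ and $(t,y)\in[0,T)\times\mathbb R$,*
$$\chi=1-e^{-\eta\gamma(t)}+O(\varepsilon),\qquad m=-\eta e^{-\eta\gamma(t)}\beta(t)+O(\varepsilon),$$
$$\chi_y=\varepsilon e^{-\eta\gamma(t)}\int\psi(y+\zeta)\,(f_2-f_1)(t,\zeta)\,d\zeta+O(\varepsilon^2).$$

*Proof.* Let $\tilde G_1=G_1$ and $\tilde G_2=G^*-k(t)$, where $G^*$ is the optimal increment from $(t,y-k(t))$. Put $v_1=g(t,y)$ and $v_2=\bar V(t,y-k(t))$. By Lemma 3.3,
$$v_i=\mathbb E\,U(y+\tilde G_i),\qquad \partial_yv_i=\mathbb E\,U'(y+\tilde G_i).$$
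Set $\omega_i(\zeta)=U'(y+\zeta)\,\mathbb P(\tilde G_i\le\zeta)/U'(y)$. Both $U$ and $U'$ vanish at $+\infty$, so Fubini's theorem gives
$$-v_i=U'(y)\int\omega_i(\zeta)\,d\zeta,\qquad \partial_yv_i=U'(y)\int A_U(y+\zeta)\,\omega_i(\zeta)\,d\zeta .$$

We have $|U'(y+\zeta)/U'(y)-e^{-\eta\zeta}|\le\varepsilon|\zeta|e^{-\eta\zeta+\varepsilon|\zeta|}$. By (3.6),
$$\int e^{-\eta\zeta}\,\big|\mathbb P(\tilde G_i\le\zeta)-\mathbb P(G_i\le\zeta)\big|\,d\zeta\le\eta^{-1}\mathbb E\big|e^{-\eta\tilde G_i}-e^{-\eta G_i}\big|=O(\varepsilon).$$
Together with the uniform exponential moments, these bounds show that $\omega_i=e^{-\eta\zeta}\mathbb P(G_i\le\zeta)+O(\varepsilon)$ in $L^1$. Consequently
$$r:=\frac{v_2}{v_1}=e^{-\eta\gamma(t)}+O(\varepsilon),\qquad B_i:=-\frac{\partial_yv_i}{v_i}=\eta+\varepsilon\int\psi(y+\zeta)f_i(t,\zeta)\,d\zeta+O(\varepsilon^2).$$

Finally, $\chi=1-r$ and $\chi_y=r(B_2-B_1)$. By (3.4), $m=-rB_2(\varphi(t,A)-Rk)$, and $|A-\eta|\le\varepsilon$ by Lemma 3.3. ∎

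*Proof of Theorem 6.1.* For a starting state $(t,y)$, define $d\mathbb Q/d\mathbb P=U(Y_T)/g(t,y)$. Under $\mathbb Q$ the process $Y$ has the bounded drift $\sigma^2\rho^2g_y/g$, and
$$d\chi(s,Y_s)=m\,ds+\sigma\rho\,\chi_y\,dW^{\mathbb Q}_s .$$
By (2.3), $V=g\,(1-\mathcal V)$, where $\mathcal V=\sup_\tau\mathbb E^{\mathbb Q}\chi^+(\tau,Y_\tau)$. Also $V^0=g\,(1-\chi^+)$.

The numbers $B_i$ above are averages of $A_U$. So the slope of $\log(-V^0(t,\cdot))$ lies in $[-\eta-\varepsilon,-\eta+\varepsilon]$, and
$$(\eta-\varepsilon)\,\ell_U\le\log\frac{1-\chi^+}{1-\mathcal V}\le(\eta+\varepsilon)\,\ell_U . \tag{6.1}$$
Put $\mu=\eta\beta(t_\eta)$ and $v=\sigma\rho(t_\eta)d$. The claimed limit is $v^2/(2e\eta\mu)$.

*Upper bound.* Fix $\mu'\in(0,\mu)$ and $v'>v$. By Lemmas 5.1, 6.2 and 6.3, there are $\delta,c>0$ such that the following hold for all small $\varepsilon$, all $U\in\mathcal U_\varepsilon$ and all $y$:

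- $\chi\ge c$ and $m\le0$ on $[0,t_\eta-\delta]$;
- $m\le-\mu'$ and $\sigma\rho|\chi_y|\le\varepsilon v'$ on $[t_\eta-\delta,t_\eta+\delta]$;
- $\chi<0$ on $[t_\eta+\delta,T]$.

Let $\Lambda=2\mu'/(\varepsilon v')^2$, with $\varepsilon$ so small that $1/\Lambda<c$. Define
$$\Phi(x)=\begin{cases}e^{\Lambda x-1}/\Lambda,&x\le1/\Lambda,\\ x,&x>1/\Lambda .\end{cases}$$
This is the classical value of stopping a Brownian motion with negative drift for the reward $x^+$; compare Darling et al. (1972). It is $C^1$ with Lipschitz derivative. It satisfies $0\le\Phi''\le\Lambda\Phi'$ a.e. and $0\le\Phi(x)-x^+\le1/(e\Lambda)$.

Before $t_\eta-\delta$ we have $\Phi(\chi)=\chi$, whose drift is nonpositive. On $[t_\eta-\delta,t_\eta+\delta]$ the drift of $\Phi(\chi)$ is at most
$$\Phi'(\chi)\big(-\mu'+\tfrac12\Lambda\varepsilon^2v'^2\big)=0 .$$
So $\Phi(\chi)$ is a $\mathbb Q$-supermartingale until $t_\eta+\delta$, after which the reward is zero. Hence $\mathcal V\le\Phi(\chi)$.

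If $\chi\ge1/\Lambda$, this gives $\ell_U=0$. Otherwise $\chi^+$ and $\mathcal V$ are $O(\varepsilon^2)$, and (6.1) gives
$$\ell_U\le\frac{1+O(\varepsilon)}{e\eta\Lambda}=\big(1+O(\varepsilon)\big)\frac{\varepsilon^2v'^2}{2e\eta\mu'} .$$
Let $\varepsilon\to0$, and then $\mu'\to\mu$ and $v'\to v$.

*Lower bound.* Take $A_U=\eta+\varepsilon\psi$ with $\psi=\operatorname{sign}(f_2-f_1)(t_\eta,\cdot)$. By Lemma 6.3 and the intermediate value theorem, there are dates $t_\varepsilon\to t_\eta$ with $\chi(t_\varepsilon,0)=0$. Start from $(t_\varepsilon,0)$, fix $S>0$, and for $s\le S$ set
$$M_s=\varepsilon^{-2}\chi\big(t_\varepsilon+\varepsilon^2s,\,Y_{t_\varepsilon+\varepsilon^2s}\big),\qquad \hat W_s=\varepsilon^{-1}\big(W^{\mathbb Q}_{t_\varepsilon+\varepsilon^2s}-W^{\mathbb Q}_{t_\varepsilon}\big).$$
Then $\hat W$ is a Brownian motion, $M_0=0$, and $dM=m\,ds+\varepsilon^{-1}\sigma\rho\chi_y\,d\hat W$.

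On this time interval $Y\to0$ uniformly in probability. The integral in Lemma 6.3 is continuous in $(t,y)$ and equals $d$ at $(t_\eta,0)$. So the two coefficients of $M$ are bounded and converge in probability to $-\mu$ and $v$. By Doob's inequality,
$$\mathbb E^{\mathbb Q}\sup_{s\le S}\big|M_s-(v\hat W_s-\mu s)\big|^2\to0 .$$

Stop when $v\hat W_s-\mu s$ first reaches $h=v^2/(2\mu)$, or at $S$ if this comes first. This gives
$$\liminf_{\varepsilon\to0}\varepsilon^{-2}\mathcal V(t_\varepsilon,0)\ge h\,\mathbb P\Big(\max_{s\le S}(vW_s-\mu s)\ge h\Big).$$
As $S\to\infty$, the right-hand side tends to $he^{-2\mu h/v^2}=h/e$. By (6.1), $\ell_U(t_\varepsilon,0)\ge\mathcal V(t_\varepsilon,0)/(\eta+\varepsilon)$, which gives the lower bound. ∎

By the proof of Lemma 6.2, the function $\psi$ used in the lower bound changes sign once. The worst case is therefore attained asymptotically by a risk aversion that jumps from $\eta-\varepsilon$ to $\eta+\varepsilon$ at a single wealth level.

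## 7. The Cramér–Lundberg model

The characterization depends on the diffusion approximation. Convolution equations on a lattice admit periodic multiples of exponentials as solutions (Lau and Rao, 1982). We show that such solutions can survive the optimization over the retention.

Consider the Cramér–Lundberg model with zero interest, gross premium rate $c$, and claims of size one arriving at rate $\lambda$. Retention $u\in[0,1]$ costs the premium rate $\pi(1-u)$. Choose
$$\pi=\lambda\sqrt e,\qquad s^*=\frac1{2\lambda(e-\sqrt e)},\qquad K=\frac{1-\pi s^*}{2}>0,\qquad T>s^* .$$

**Proposition 7.1.** *In this model, let $U\in\mathcal U$ be negative and strictly concave, with $U(x-\frac12)=\sqrt e\,U(x)$ for all $x$. At every wealth level it is optimal to sign immediately at any date before $T-s^*$, and never to sign from any later date. Before $T-s^*$, signing is strictly better than never signing.*

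*Proof.* Use the remaining time $s=T-t$. Without reinsurance the value is $g(s,x)=U(x+cs)\,e^{\lambda s(e-1)}$. Put
$$w(s,x)=U\big(x+cs-\tfrac12\pi s\big)\,e^{\lambda s(\sqrt e-1)} .$$
The expression
$$\big(c-\pi(1-u)\big)w_x(s,x)+\lambda\big(w(s,x-u)-w(s,x)\big)$$
is concave in $u$. Its derivative $\pi w_x(s,x)-\lambda w_x(s,x-u)$ vanishes at $u=\frac12$, where the expression equals $w_s$. So $w$ is a supermartingale along the wealth process of every retention, and a martingale for $u=\frac12$. Hence $w$ is the value after signing.

With $y=x+cs$, consider the ratio
$$r(s,y)=\frac{w(s,x-K)}{g(s,x)}=\frac{U(y-K-\pi s/2)}{U(y)}\,e^{-\lambda s(e-\sqrt e)} .$$
Our choice of constants gives $r(s^*,y)=1$ for every $y$. Strict concavity gives $U(x-\frac12)<U(x)-\frac12U'(x)$, that is, $-U'/U<2(\sqrt e-1)$. Therefore
$$\partial_s\log r<\pi(\sqrt e-1)-\lambda(e-\sqrt e)=0 .$$
Both values are negative, so signing is strictly better than never signing for $s>s^*$, and strictly worse for $s<s^*$.

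Along the wealth process without reinsurance, consider the process equal to $w(T-t,X_t-K)$ up to $T-s^*$ and to $g(T-t,X_t)$ afterwards. The two pieces agree at $T-s^*$, so it is a supermartingale. It dominates the reward from stopping, and the stated rule attains it. ∎

An example is $U(x)=-e^{-x}(1+\delta\cos4\pi x)$ with $\delta\neq0$ small. The diffusion approximation of this model has $\sigma^2=\lambda$ and $q=\lambda(\sqrt e-1)$. Since $\sqrt e-1<1$, condition (2.2) holds. If $T$ is large enough that $\gamma(0)>0$ for $\eta=1$, the contract is worthwhile for small $\delta$, by Lemma 6.3. Theorem 5.2 then shows that this insurer strictly prefers to wait in some states of the approximation, although she never needs to in the original model.

## 8. A numerical illustration

We use the parameters of Brachetta and Ceci (2021): $T=10$, $\eta=0.5$, $\sigma=0.5$, $q=0.1$ and $R=0.05$. They give $K^*\approx0.107$. We choose $K\approx0.0686$, so that the deadline is $t_\eta=2$. The formulas of Section 6 give the following values.

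| $k(t_\eta)$ | $\beta(t_\eta)$ | $s_1$ | $s_2$ | $d$ | $\lim L(\varepsilon)/\varepsilon^2$ |
|---|---|---|---|---|---|
| 0.102 | 0.0248 | 1.750 | 1.131 | 0.246 | 1.00 |

Suppose that risk aversion is only known to lie within ten percent of $\eta$, so that $\varepsilon=0.05$. The leading term of the worst loss is then $0.0025$, about $2.4\%$ of the fixed cost, with both valued at $T$. To leading order the now-or-never rule thus remains a good approximation, even though only exponential preferences make it exactly optimal.
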